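\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\BRev}{\mathrm{BRev}}
\newcommand{\Ratio}{\mathrm{Ratio}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\MG}{\mathrm{MenuGap}}
\newcommand{\Path}{\mathrm{PathCover}}
\newcommand{\Horn}{\mathrm{HornCover}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Which Supports Admit Infinite Separations\\ Between Simple and Optimal Mechanisms?}
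\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller offers $k$ items to one additive buyer with correlated values. The optimal revenue can be infinite even though every menu of bounded size earns a finite amount. Psomas, Schvartzman and Weinberg~\cite{PSW22} showed that the support of any prior contains a sequence whose MenuGap, a geometric quantity due to Hart and Nisan~\cite{HN19}, is at least $1/9$ of the ratio between optimal and grand-bundle revenue. They asked for a simpler description of the sequences with infinite MenuGap.

We first make their theorem sharp and two-sided. Fix $\lambda\ge1$ and a set $S$ of valuations, and take the supremum of MenuGap over sequences in $S$ whose norms increase by a factor of at least $\lambda$ at each step. The worst revenue ratio over priors on $S$ lies between $1-1/\lambda$ and $1+\ln\lambda$ times this supremum. Both constants are optimal among constants independent of $k$, and $\lambda=1$ replaces the factor $9$ by $1$.

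We then answer their question: a sequence has finite MenuGap if and only if it splits into finitely many subsequences whose directions have finite total variation. Finally, we characterize the sets that carry a prior with infinite optimal revenue and finite bundle revenue. They are exactly the sets whose points of norm at least one cannot be covered by finitely many ``horns'' with summable angular width and finite total turning.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a single additive buyer draws her values for $k$ items from a prior $\D$ known to the seller. With one item, a posted price is optimal~\cite{Myerson81}. With several independent items, the better of selling separately and selling the grand bundle is within a constant factor of optimal~\cite{BILW14}. Correlation destroys such guarantees~\cite{BCKW15,HN19}. Already for two items, the optimal revenue $\Rev(\D)$ can be infinite while the grand-bundle revenue $\BRev(\D)$ is finite. A menu with $m$ options earns at most $m\cdot\BRev(\D)$~\cite{HN19}, so no finite menu approximates the optimum for such a prior. We call it an \emph{infinite separation}.

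Hart and Nisan~\cite{HN19} build infinite separations from sequences of vectors for which a quantity now called MenuGap is infinite. Psomas, Schvartzman and Weinberg~\cite{PSW22} proved a converse: the support of every $\D$ contains a sequence $X$ with $\MG(X)\ge \Rev(\D)/(9\,\BRev(\D))$.

These two results do not determine which supports admit an infinite separation. The construction of~\cite{HN19} rescales the points of $X$, and so leaves the set from which they came. This matters: the square $[1,2]^2$ contains sequences with infinite MenuGap, although bundling is a $2$-approximation for every prior on it. In addition, MenuGap is itself the value of an optimization over infinitely many lotteries. Finding a more transparent criterion for it to be infinite is the open problem posed in~\cite{PSW22}.

This paper resolves both points. Theorem~\ref{thm:main} strengthens the converse of~\cite{PSW22} to a two-sided estimate that involves no rescaling and has optimal dimension-free constants. Theorem~\ref{thm:path} shows that MenuGap is finite exactly when the sequence splits into finitely many subsequences whose directions travel a finite distance. Theorem~\ref{thm:horn} combines the two into a description of the supports of infinite separations that mentions no prices, lotteries or orderings.

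Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:results} states the results and discusses related work. Sections~\ref{sec:converse}--\ref{sec:horn} prove the three theorems. The tight examples are in Appendix~\ref{app:tight}.

\section{Preliminaries}\label{sec:prelims}

There are $k\ge2$ items and one additive buyer. Throughout, $\norm{\cdot}$ is the $\ell_1$ norm, so a buyer with valuation $v\in\mathbb{R}^k_{\ge0}$ has value $\norm v$ for the grand bundle. A \emph{mechanism} $M$ is a menu of pairs $(q,p)\in[0,1]^k\times\mathbb{R}_{\ge0}$ that contains $(0,0)$, together with a measurable choice $(q^M(v),p^M(v))$ of an option maximizing $q\cdot v-p$. Excluding negative prices loses no revenue~\cite{HN19}. We write
\[
\Rev(\D,M)=\E_{v\sim\D}[p^M(v)],\qquad \Rev(\D)=\sup_M\Rev(\D,M),\qquad \BRev(\D)=\sup_{t>0}\,t\Pr_{v\sim\D}[\norm v\ge t].
\]

A \emph{type set} is a Borel set $S\subseteq\mathbb{R}^k_{\ge0}$ containing a nonzero point. A prior $\D$ is \emph{on} $S$ if $\D(S)=1$. Define
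\[
\Ratio(S):=\sup\left\{\frac{\Rev(\D)}{\BRev(\D)}\ :\ \D\text{ is on }S,\ 0<\BRev(\D)<\infty\right\},
\]
which is at least $1$, and put $\Ratio(\emptyset)=0$. We say that $S$ \emph{carries an infinite separation} if some $\D$ on $S$ has $\BRev(\D)<\infty=\Rev(\D)$. Let $S_{\ge T}=\{v\in S:\norm v\ge T\}$.

The \emph{direction} of $v\neq0$ is the point $\hat v=v/\norm v$ of the simplex $\Delta=\{x\ge0:\norm x=1\}$. We compare nonzero vectors by the total variation distance between their directions:
\begin{equation}\label{eq:d}
d(v,w):=\tfrac12\norm{\hat v-\hat w}=\max_{q\in[0,1]^k}q\cdot(\hat v-\hat w)\ \in[0,1].
\end{equation}
When $k=2$ we identify $\theta\in[0,1]$ with $(1-\theta,\theta)\in\Delta$. Then $d(\theta,\theta')=|\theta-\theta'|$, and lotteries $q\in[0,1]^2$ are the affine maps from $[0,1]$ to $[0,1]$.

\subsection*{Brief Overview of the MenuGap Framework}

\begin{definition}[\cite{HN19,PSW22}]
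Let $X=(x_i)_{i=1}^N$ be a finite sequence of nonzero vectors in $\mathbb{R}^k_{\ge0}$, and let $Q=(q_i)_{i=0}^N$ be a sequence in $[0,1]^k$ with $q_0=0$. Set
\[
\gap_i^{X,Q}:=\min_{0\le j<i}(q_i-q_j)\cdot x_i,\qquad \MG(X,Q):=\sum_{i=1}^N\frac{\gap_i^{X,Q}}{\norm{x_i}},
\]
and $\MG(X):=\sup_Q\MG(X,Q)$. For infinite $X$, $\MG(X)$ is the supremum over its finite prefixes.
\end{definition}

Only the directions of the $x_i$ affect $\MG(X)$. The following routine facts are proved in Appendix~\ref{app:omitted}. By part (a), our convention for infinite $X$ agrees with the one in~\cite{PSW22}.

\begin{observation}\label{obs:basic}
\emph{(a)} For every $Q$ there is a $Q'$ with $\gap_i^{X,Q'}\ge\max\{0,\gap_i^{X,Q}\}$ for all $i$.
\emph{(b)} If $Y$ is a nonempty subsequence of $X$, then $1\le\MG(Y)\le\MG(X)$.
\emph{(c)} If $X$ is partitioned into subsequences $Y_1,\dots,Y_m$, then $\MG(X)\le\sum_a\MG(Y_a)$.
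\end{observation}

Hart and Nisan~\cite[Proposition~7.1]{HN19} show that for all $X$, $Q$ and $\varepsilon>0$, some prior supported on positive \emph{multiples} of the $x_i$ has revenue ratio at least $(1-\varepsilon)\MG(X,Q)$. The converse that we improve is the following.

\begin{theorem}[\cite{PSW22}]\label{thm:psw}
The support of every prior $\D$ contains a finite or infinite sequence $X$ with
\[
\MG(X)\ge\frac{\Rev(\D)}{9\,\BRev(\D)}.
\]
\end{theorem}

\section{Our Results}\label{sec:results}

The statement of Theorem~\ref{thm:psw} places no condition on the norms of the points of $X$. Controlling these norms is what makes it reversible.

\begin{definition}
Let $\lambda\ge1$. A sequence of nonzero vectors is \emph{$\lambda$-lacunary} if its norms increase strictly and $\norm{x_{i+1}}\ge\lambda\norm{x_i}$ for all $i$. Let $\MG_\lambda(S)$ be the supremum of $\MG(X)$ over finite $\lambda$-lacunary sequences $X$ in $S$.
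\end{definition}

\begin{theorem}\label{thm:main}
For every type set $S$ and every $\lambda\ge1$,\footnote{For $\lambda=1$ the left side is read as $0$.}
\[
\Bigl(1-\frac1\lambda\Bigr)\MG_\lambda(S)\ \le\ \Ratio(S)\ \le\ (1+\ln\lambda)\,\MG_\lambda(S).
\]
For no $\lambda$ can either constant be replaced by a better one that is independent of $k$. Moreover, for every $\lambda>1$, the set $S$ carries an infinite separation if and only if it contains an infinite $\lambda$-lacunary sequence $X$ with $\MG(X)=\infty$.
\end{theorem}

The proof is in Section~\ref{sec:converse}. Take $S$ to be the support of $\D$. With $\lambda=1$, the $9$ in Theorem~\ref{thm:psw} becomes $1+\varepsilon$ for any $\varepsilon>0$. With $\lambda=2$ it becomes $1.7$, and the witness $X$ now certifies a separation by itself: priors on the very same points achieve every ratio below $\MG(X)/2$.

We next turn to the question of which sequences have infinite MenuGap.

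\begin{definition}
The \emph{length} of a sequence $Y=(y_i)$ is $\len(Y):=\sum_i d(y_i,y_{i+1})$. Let
\[
\Path(X):=\inf\Bigl\{m+\sum_{a=1}^m\len(Y_a)\Bigr\},
\]
where the infimum is over partitions of $X$ into finitely many subsequences $Y_1,\dots,Y_m$.
\end{definition}

\begin{theorem}\label{thm:path}
For every finite or infinite sequence $X$ of nonzero vectors in $\mathbb{R}^k_{\ge0}$,
\[
\tfrac12\sqrt{\Path(X)}\ \le\ \MG(X)\ \le\ \Path(X).
\]
In particular, $\MG(X)<\infty$ if and only if $X$ splits into finitely many subsequences of finite length. Each inequality is tight up to an absolute constant, already for $k=2$.
\end{theorem}

The proof is in Section~\ref{sec:path}. The theorem makes it easy to recognize infinite MenuGap. For example, the two-item sequence constructed in~\cite{PSW22} sweeps across $\Delta=[0,1]$ infinitely often, with step size tending to zero. Any $m$ subsequences that cover a sweep with steps at most $\delta$ spend length at least $1-(m-1)\delta$ inside it. So this sequence has infinite MenuGap, and no lotteries need to be exhibited.

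Similarly, a sequence with finite MenuGap has only finitely many limit directions. Every dense sequence in $[1,2]^2$ therefore has infinite MenuGap, as claimed in the introduction. This shows that lacunarity cannot be dropped from the last part of Theorem~\ref{thm:main}.

Our third result removes the quantifier over sequences. Call $\{v:2^j\le\norm v<2^{j+1}\}$ the $j$-th \emph{shell}. A horn is like a thin cone, except that its axis and its angular width may change from one shell to the next.

\begin{definition}
A \emph{cover of $S$ by $m\ge1$ horns} consists of axes $\gamma^a_j\in\Delta$ and widths $\varepsilon_j\ge0$, for $a\in[m]$ and $j\in\mathbb{Z}$, such that every $v\in S$ in shell $j$ satisfies $\min_a d(v,\gamma^a_j)\le\varepsilon_j$. Its \emph{cost} is
\[
m+\sum_{a=1}^m\sum_{j}d(\gamma^a_j,\gamma^a_{j+1})+2\sum_j\varepsilon_j .
\]
Let $\Horn(S)$ be the infimum of the costs of such covers.
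\end{definition}

\begin{theorem}\label{thm:horn}
A type set $S$ carries an infinite separation if and only if $\Horn(S_{\ge1})=\infty$. Quantitatively, every type set $S$ satisfies
\[
\tfrac1{19}\Horn(S)^{1/3}\ \le\ \Ratio(S)\ \le\ (1+\ln2)\,\Horn(S).
\]
For $k=2$ the lower bound improves to $\frac1{45}\Horn(S)^{1/2}$, and then both bounds are tight up to absolute constants.
\end{theorem}

The proof is in Section~\ref{sec:horn}. Under a connectivity assumption the criterion reduces to the divergence of one series.

\begin{corollary}\label{cor:connected}
Let $S$ be a type set, and put $C_j=\{\hat v:v\in S,\ 2^j\le\norm v\le2^{j+1}\}$. Suppose that for every $j\ge0$ the set $C_j$ is connected and $S$ has a point of norm $2^j$. Then $S$ carries an infinite separation if and only if $\sum_{j\ge0}\diam(C_j)=\infty$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:omitted}. Here are two examples with two items.
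\begin{itemize}
\item For $\beta>0$, the region $\{v:\norm v\ge1,\ v_2\le\norm v/(1+\ln\norm v)^\beta\}$ has $\diam(C_j)=(1+j\ln2)^{-\beta}$. It carries an infinite separation exactly when $\beta\le1$.
\item Consider the curve $\{t\cdot(1-\theta(t),\theta(t)):t\ge1\}$ with $\theta(t)=\frac12+\frac{\sin\ln t}{8(1+\ln t)}$. Both values increase along it, and its direction converges. Between $\ln t=\pi(n-\frac12)$ and $\ln t=\pi(n+\frac12)$ the curve meets at most six shells, and $\theta$ changes by $\Theta(1/n)$. So the curve carries an infinite separation, in which each value is a smooth increasing function of the other.
\end{itemize}

\subsection*{Additional Related Work}

The closest papers are~\cite{HN19} and~\cite{PSW22}. Hart and Nisan~\cite[Theorem~5.1]{HN19} give an integral formula for the largest ratio that a fixed mechanism achieves against bundling. Lemma~\ref{lem:stair} below is their argument restricted to $S$, and the case $\lambda=1$ of our upper bound follows from it quickly. The case $\lambda>1$, on which the characterizations depend, needs an additional rounding step. Our lower bound in Theorem~\ref{thm:main} uses their idea of pricing each lottery at its gap, but does not rescale the types. Lagrangian duality is used in~\cite{PSW22}, with multipliers on consecutive constraints, to bound an ``aligned'' variant of MenuGap. We work with the full dual of MenuGap.

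Other work avoids infinite separations by changing the model. One can perturb the prior~\cite{PSW19}, or let the buyer purchase several options~\cite{BCKW15,CTT19}. Assadi, Kher, Li and Schvartzman~\cite{AKLS22} extend Theorem~\ref{thm:psw} to buyers who may purchase up to $b$ options, with a loss of $9b$. We keep the standard model and ask which restrictions on the support suffice.

Several of our tools come from online algorithms. The rounding in Lemma~\ref{lem:thin} holds a guarantee constant from step to step, in the manner of Alaei's magician~\cite{Alaei14}. The sum of pairwise distances is a classical potential for server problems, used for instance to analyze the Double Coverage algorithm of Chrobak, Karloff, Payne and Vishwanathan~\cite{CKPV91}. The device of feeding an online algorithm its most expensive request appears in the work of Feige, Jain, Mahdian and Mirrokni~\cite{FJMM07} and of Gupta, Nagarajan and Ravi~\cite{GNR16} on max-min optimization.

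\section{A Sharp Form of Theorem~\ref{thm:psw}: Lacunary Sequences Suffice}\label{sec:converse}

This section proves Theorem~\ref{thm:main}. For the upper bound, we extract from a mechanism finitely many types whose norms and payments both increase, and then thin them at random to a lacunary sequence. For the lower bound, we build a prior directly on a given lacunary sequence.

\subsection{Reducing a Mechanism to a Staircase}

\begin{lemma}\label{lem:stair}
Let $\D$ be on $S$ with $0<\BRev(\D)<\infty$, let $M$ be a mechanism, and let $0<R<\Rev(\D,M)/\BRev(\D)$. There are $y_1,\dots,y_n\in S$ whose norms $t_i=\norm{y_i}$ and payments $p_i=p^M(y_i)$ satisfy $0<t_1<\dots<t_n$, $\ 0=:p_0<p_1<\dots<p_n$, and
\[
\sum_{i=1}^n\frac{p_i-p_{i-1}}{t_i}>R.
\]
\end{lemma}

\begin{proof}
For $F\subseteq S$ and $s>0$, let $w_F(s)=\sup\{1/\norm v:v\in F,\ p^M(v)\ge s\}$, with $\sup\emptyset=0$. This function is nonincreasing. It is at most $1/s$ because $p^M(v)\le\norm v$.

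If $w_S(s)=0$, no type in $S$ pays $s$ or more. Otherwise every such type would buy the grand bundle at price $1/w_S(s)$. In both cases $\Pr[p^M(v)\ge s]\le\BRev(\D)\,w_S(s)$. Integrating over $s$ gives $\int_0^\infty w_S>R$.

Choose a countable $F'\subseteq S$ with $w_{F'}=w_S$ at all positive rationals. Both functions are monotone, so they agree almost everywhere. By monotone convergence, some finite $F\subseteq F'$ has $\int_0^\infty w_F>R$. Take such an $F$ that is minimal under inclusion. No point of $F$ pays zero, and no point has both a weakly larger norm and a weakly smaller payment than another, since deleting it would not change $w_F$. So $F$ can be listed with norms and payments strictly increasing. Then $w_F$ equals $1/t_i$ on $(p_{i-1},p_i]$ and vanishes beyond $p_n$.
\end{proof}

For $I\subseteq[n]$ and $1\le i\le n+1$, let $\nxt(i)$ be the least element of $I$ that is at least $i$. If there is none, set $t_{\nxt(i)}=\infty$.

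\begin{claim}\label{claim:next}
For every $I\subseteq[n]$, $\ \MG((y_i)_{i\in I})\ge\sum_{i=1}^n(p_i-p_{i-1})/t_{\nxt(i)}$.
\end{claim}

\begin{proof}
Write $I=\{i_1<\dots<i_r\}$. Put $i_0=0$, $q_0=0$ and $q_a=q^M(y_{i_a})$. For $0\le b<a$, type $y_{i_a}$ weakly prefers its own option to $(q_b,p_{i_b})$, so
\[
(q_a-q_b)\cdot y_{i_a}\ge p_{i_a}-p_{i_b}\ge p_{i_a}-p_{i_{a-1}}.
\]
The MenuGap is therefore at least $\sum_a(p_{i_a}-p_{i_{a-1}})/t_{i_a}$. This is the stated sum, grouped by the value of $\nxt(i)$.
\end{proof}

\subsection{Thinning the Staircase}

We want a lacunary $I$ for which $t_{\nxt(i)}$ is typically close to $t_i$. The next lemma achieves this in expectation for all $i$ at once.

\begin{lemma}\label{lem:thin}
Let $0<t_1<\dots<t_n$, let $\lambda\ge1$, and put $c=1/(1+\ln\lambda)$. There is a random set $I\subseteq[n]$ such that $t_j\ge\lambda t_i$ whenever $i<j$ both lie in $I$, and $\E[t_i/t_{\nxt(i)}]=c$ for every $i\in[n]$.
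\end{lemma}

\begin{proof}
For $\lambda=1$ take $I=[n]$, so assume $\lambda>1$. We decide the indices in the order $n,n-1,\dots,1$. Call $i$ \emph{free} if no chosen $j>i$ has $t_j<\lambda t_i$. A free index $i$ is chosen with probability $\pi_i$, using a fresh coin, and other indices are not chosen. This guarantees the spacing condition.

Let $Z_i=t_i/t_{\nxt(i)}$ and $W_i=t_i/t_{\nxt(i+1)}$. Then $Z_i=1$ if $i$ is chosen, and $Z_i=W_i$ otherwise. Also $W_n=0$, and $W_i=(t_i/t_{i+1})Z_{i+1}$ for $i<n$.

Suppose that $\pi_n,\dots,\pi_{i+1}$ have been fixed so that $\E Z_j=c$ for all $j>i$. The quantity $\E Z_i$ is an affine function of $\pi_i$, and at $\pi_i=0$ it equals $\E W_i\le c$. To complete the induction, it suffices to show that $\E Z_i\ge c$ at $\pi_i=1$.

Set $\pi_i=1$, and let $u\ge i$ be the largest index with $t_u<\lambda t_i$. By the spacing condition, at most one index in $\{i,\dots,u\}$ is chosen. If none of $i+1,\dots,u$ is chosen, then $i$ is free and is chosen. So exactly one index $J\in\{i,\dots,u\}$ is chosen. As $W_J=t_J/t_{\nxt(u+1)}\le W_u$, we get
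\[
\sum_{j=i}^u(Z_j-W_j)=1-W_J\ge1-W_u .
\]
Equivalently, $Z_i\ge1-\sum_{j=i}^{u-1}(Z_{j+1}-W_j)$. Taking expectations and using $1-1/x\le\ln x$,
\[
\E Z_i\ \ge\ 1-c\sum_{j=i}^{u-1}\Bigl(1-\frac{t_j}{t_{j+1}}\Bigr)\ \ge\ 1-c\ln\frac{t_u}{t_i}\ \ge\ 1-c\ln\lambda\ =\ c. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
$\Ratio(S)\le(1+\ln\lambda)\,\MG_\lambda(S)$.
\end{proposition}

\begin{proof}
Let $0<R<\Ratio(S)$. Choose $\D$ and $M$ to which Lemma~\ref{lem:stair} applies, and draw $I$ from Lemma~\ref{lem:thin}. The sequence $(y_i)_{i\in I}$ is always $\lambda$-lacunary. By Claim~\ref{claim:next}, its expected MenuGap is at least $c\sum_i(p_i-p_{i-1})/t_i>cR$.
\end{proof}

\subsection{Building a Prior Without Rescaling}

\begin{proposition}\label{prop:lower}
For $\lambda>1$, $\ \Ratio(S)\ge(1-1/\lambda)\,\MG_\lambda(S)$.
\end{proposition}

\begin{proof}
Let $X=(x_i)_{i=1}^N$ be a $\lambda$-lacunary sequence in $S$. Write $t_i=\norm{x_i}$ and $t_{N+1}=\infty$. By Observation~\ref{obs:basic}, it suffices to treat sequences $Q$ whose gaps $g_i=\gap_i^{X,Q}$ are nonnegative and not all zero. Let $i_1<\dots<i_r$ be the indices with $g_i>\max\{0,g_1,\dots,g_{i-1}\}$, and let $i_{r+1}=N+1$.

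Let $\D$ give $x_{i_a}$ probability $t_{i_1}(1/t_{i_a}-1/t_{i_{a+1}})$. Then $\Pr[\norm v\ge t_{i_a}]=t_{i_1}/t_{i_a}$, so $\BRev(\D)=t_{i_1}$.

Fix $\varepsilon\in(0,1)$ and offer each $q_{i_a}$ at price $(1-\varepsilon)g_{i_a}$. Type $x_{i_a}$ values $q_{i_a}$ at least $g_{i_a}$ more than any earlier lottery, including the zero lottery. It therefore strictly prefers option $a$ to all earlier options. Later options cost more, so it pays at least $(1-\varepsilon)g_{i_a}$. Letting $\varepsilon\to0$,
\[
\frac{\Rev(\D)}{\BRev(\D)}\ \ge\ \sum_{a=1}^r g_{i_a}\sum_{i=i_a}^{i_{a+1}-1}\Bigl(\frac1{t_i}-\frac1{t_{i+1}}\Bigr)\ \ge\ \sum_{i=1}^N g_i\Bigl(\frac1{t_i}-\frac1{t_{i+1}}\Bigr)\ \ge\ \Bigl(1-\frac1\lambda\Bigr)\sum_{i=1}^N\frac{g_i}{t_i}.
\]
The second inequality holds because $g_i\le g_{i_a}$ for $i<i_{a+1}$, and $g_i=0$ for $i<i_1$. The third uses $t_{i+1}\ge\lambda t_i$.
\end{proof}

\subsection{Completing the Proof}

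It remains to pass from unbounded ratios to a single prior with infinite revenue.

\begin{lemma}\label{lem:infinite}
For every $T>0$, a type set $S$ carries an infinite separation if and only if $\Ratio(S_{\ge T})=\infty$.
\end{lemma}

\begin{proof}
Let $\D$ be an infinite separation on $S$. Types of norm below $T$ pay less than $T$. Hence $\pi=\Pr[\norm v\ge T]$ is positive, and the conditional law $\D'$ on this event satisfies $\Rev(\D)\le T+\pi\Rev(\D')$. So $\Rev(\D')=\infty$, while $T\le\BRev(\D')\le\BRev(\D)/\pi$.

Conversely, for each $n\ge1$ take $\D_n$ on $S_{\ge T}$ with $b_n=\BRev(\D_n)\in[T,\infty)$ and $\Rev(\D_n)\ge4^nb_n$. The sum $z=\sum_n2^{-n}/b_n$ is finite. Let $\D$ be the mixture that gives $\D_n$ weight $2^{-n}/(zb_n)$. Then $\BRev(\D)\le\sum_n2^{-n}/z<\infty$. Since payments are nonnegative, $\Rev(\D)\ge2^n/z$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
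Propositions~\ref{prop:upper} and~\ref{prop:lower} give the inequalities. Appendix~\ref{app:constants} shows that the constants are optimal.

Fix $\lambda>1$, and suppose that $S$ carries an infinite separation. By Lemma~\ref{lem:infinite} and Proposition~\ref{prop:upper}, $\MG_\lambda(S_{\ge T})=\infty$ for every $T>0$. We can therefore choose finite $\lambda$-lacunary sequences $X_1,X_2,\dots$ in $S$ with $\MG(X_n)\ge n$, such that each norm in $X_{n+1}$ is at least $\lambda$ times each norm in $X_n$. Their concatenation is $\lambda$-lacunary, and its MenuGap is infinite by Observation~\ref{obs:basic}(b).

Conversely, let $X$ be a $\lambda$-lacunary sequence in $S$ with infinite MenuGap, and let $T=\norm{x_1}$. Proposition~\ref{prop:lower} gives $\Ratio(S_{\ge T})=\infty$, and Lemma~\ref{lem:infinite} applies.
\end{proof}

\section{MenuGap Without Lotteries: Covering Sequences by Paths}\label{sec:path}

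This section proves Theorem~\ref{thm:path}. Both quantities depend only on directions, so we assume that all points lie in $\Delta$. The upper bound on MenuGap is a summation by parts.

\begin{lemma}\label{lem:easy}
$\MG(X)\le\Path(X)$.
\end{lemma}

\begin{proof}
For a finite sequence $Y=(y_i)_{i=1}^n$ and any $Q$, equation~\eqref{eq:d} gives
\[
\MG(Y,Q)\le\sum_{i=1}^n(q_i-q_{i-1})\cdot y_i=q_n\cdot y_n+\sum_{i=1}^{n-1}q_i\cdot(y_i-y_{i+1})\le1+\len(Y).
\]
By passing to prefixes, $\MG(Y)\le1+\len(Y)$ for infinite $Y$ as well. Now apply Observation~\ref{obs:basic}(c).
\end{proof}

The rest of the section establishes the opposite direction, in the following form.

\begin{proposition}\label{prop:split}
If $X$ is nonempty and $\MG(X)\le G<\infty$, then $X$ can be partitioned into at most $\lceil G\rceil$ subsequences of total length at most $(2G-1)^2$.
\end{proposition}

The dual of MenuGap sends mass forward along the sequence. It charges only for the \emph{average} displacement of the mass leaving each point, so moves in opposite directions cancel. The main step is to show that the total distance travelled is nevertheless bounded. The reason is that cancelling moves spread the mass apart, and a bounded amount of mass in a bounded set can spread only so far.

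Until Section~\ref{sec:round}, $X=(x_i)_{i=1}^N$ is finite and $G=\MG(X)\ge1$.

\subsection{The Dual of MenuGap}

\begin{claim}\label{claim:dual}
There are weights $\alpha_{ij}\ge0$, for $0\le j<i\le N$, with $\sum_{j<i}\alpha_{ij}=1$ for each $i\in[N]$, such that $s_j:=\sum_{i>j}\alpha_{ij}$ and $r_j:=x_j-\sum_{i>j}\alpha_{ij}x_i$ satisfy
\[
\sum_{j=1}^N(1-s_j)^+\le G\qquad\text{and}\qquad\sum_{j=1}^N\norm{r_j}\le2G-1.
\]
\end{claim}

\begin{proof}
Let $\alpha$ range over nonnegative weights with $\sum_{j<i}\alpha_{ij}=1$ for each $i$. The minimax theorem and $q_0=0$ give
\[
G=\max_Q\min_\alpha\sum_{j<i}\alpha_{ij}(q_i-q_j)\cdot x_i=\min_\alpha\max_Q\sum_{j=1}^Nq_j\cdot r_j=\min_\alpha\sum_{j=1}^N\norm{r_j^+},
\]
where $r_j^+$ is the coordinatewise positive part. Fix a minimizer $\alpha$.

The coordinates of $r_j$ sum to $1-s_j$. Hence $(1-s_j)^+\le\norm{r_j^+}$, which gives the first bound. Also $\norm{r_j}=2\norm{r_j^+}-(1-s_j)$. All the weights together sum to $N$, so $\sum_{j=1}^N(1-s_j)=s_0\ge\alpha_{10}=1$. This gives the second bound.
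\end{proof}

\subsection{Bounding the Distance Travelled}

Write $\delta_x$ for a unit mass at $x$, and $|\mu|$ for the total mass of a measure $\mu$. Define nonnegative measures on $\Delta$ by
\[
\nu_t=\sum_{i>t}\alpha_{it}\,\delta_{x_i},\qquad \rho_t=\sum_{0\le j<t<i}\alpha_{ij}\,\delta_{x_i},\qquad \mu_t=\sum_{0\le j\le t<i}\alpha_{ij}\,\delta_{x_i}.
\]
Then $\mu_N=0$, and for $1\le t\le N$,
\begin{equation}\label{eq:step}
\mu_{t-1}=\rho_t+\delta_{x_t},\qquad \mu_t=\rho_t+\nu_t.
\end{equation}
In words, step $t$ replaces a unit mass at $x_t$ by $\nu_t$ and leaves $\rho_t$ in place. Since $|\nu_t|=s_t$, we have $|\mu_{t-1}|=\sum_{j\ge t}(1-s_j)\le G$. Thus $|\rho_t|\le G-1$.

\begin{claim}\label{claim:jensen}
For all $y\in\Delta$ and $t\in[N]$, $\ \int d(x,y)\,\nu_t(\mathrm{d}x)\ge d(x_t,y)-\norm{r_t}$.
\end{claim}

\begin{proof}
Choose $q\in[0,1]^k$ with $q\cdot(x_t-y)=d(x_t,y)$, and set $z=q-(q\cdot y)\mathbf{1}\in[-1,1]^k$. For $x\in\Delta$ we have $z\cdot x=q\cdot(x-y)\le d(x,y)$, with equality at $x=x_t$. Therefore
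\[
\int d(x,y)\,\nu_t(\mathrm{d}x)\ \ge\ z\cdot\sum_{i>t}\alpha_{it}x_i\ =\ z\cdot(x_t-r_t)\ \ge\ d(x_t,y)-\norm{r_t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:travel}
$\displaystyle\sum_{1\le j<i\le N}\frac{\alpha_{ij}}{\max\{1,s_j\}}\,d(x_j,x_i)\le(2G-1)^2$.
\end{lemma}

\begin{proof}
Consider the symmetric bilinear form $\langle\mu,\nu\rangle=\iint d(x,y)\,\mu(\mathrm{d}x)\,\nu(\mathrm{d}y)$. Then
\begin{align*}
\langle\mu_t,\mu_t\rangle-\langle\mu_{t-1},\mu_{t-1}\rangle
&=\langle\nu_t,\nu_t\rangle+2\bigl(\langle\nu_t,\rho_t\rangle-\langle\delta_{x_t},\rho_t\rangle\bigr)\\
&\ge\langle\nu_t,\nu_t\rangle-2(G-1)\norm{r_t}.
\end{align*}
The first line uses~\eqref{eq:step} and $\langle\delta_{x_t},\delta_{x_t}\rangle=0$. The second integrates Claim~\ref{claim:jensen} against $\rho_t$. Summed over $t\in[N]$, the left side telescopes to $-\langle\mu_0,\mu_0\rangle\le0$. So
\begin{equation}\label{eq:spread}
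\sum_{t=1}^N\langle\nu_t,\nu_t\rangle\le2(G-1)\sum_{t=1}^N\norm{r_t}.
\end{equation}
Integrating Claim~\ref{claim:jensen} against $\nu_t$ instead gives $\langle\delta_{x_t},\nu_t\rangle\le\langle\nu_t,\nu_t\rangle+s_t\norm{r_t}$. The sum in the lemma therefore equals
\[
\sum_{t=1}^N\frac{\langle\delta_{x_t},\nu_t\rangle}{\max\{1,s_t\}}\ \le\ \sum_{t=1}^N\bigl(\langle\nu_t,\nu_t\rangle+\norm{r_t}\bigr)\ \le\ (2G-1)\sum_{t=1}^N\norm{r_t}\ \le\ (2G-1)^2,
\]
by~\eqref{eq:spread} and Claim~\ref{claim:dual}.
\end{proof}

\subsection{Rounding to Subsequences}\label{sec:round}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
First let $X$ be finite. Both bounds are nondecreasing in $G\ge1$, so we may assume $G=\MG(X)$. Form a bipartite graph on two copies of $[N]$, with an edge of cost $d(x_j,x_i)$ from left vertex $j$ to right vertex $i$ whenever $j<i$. Give this edge weight $\alpha_{ij}/\max\{1,s_j\}$.

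The total weight at right vertex $i$ is at most $1$, and at left vertex $j$ it is $\min\{1,s_j\}$. So the weights form a fractional matching. Its size is $N-\sum_{j=1}^N(1-s_j)^+\ge N-G$, and its cost is at most $(2G-1)^2$ by Lemma~\ref{lem:travel}. Scale it down until its size is the integer $\max\{0,N-\lceil G\rceil\}$. By the integrality of minimum-cost flows, there is a matching with exactly this many edges and no greater cost.

Read a matched edge from $j$ to $i$ as saying that $x_i$ follows $x_j$. Each index has at most one successor and at most one predecessor, and successors have larger indices. The matching thus partitions $X$ into $\min\{N,\lceil G\rceil\}$ subsequences, whose total length is its cost.

Now let $X$ be infinite. Call a coloring of a prefix with $\lceil G\rceil$ colors \emph{good} if the color classes have total length at most $(2G-1)^2$. Every prefix has a good coloring, and a good coloring restricts to good colorings of shorter prefixes. By K\H{o}nig's lemma, some coloring of $X$ is good on every prefix. Its color classes form the required partition.
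\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
The upper bound is Lemma~\ref{lem:easy}. If $G=\MG(X)\in[1,\infty)$, Proposition~\ref{prop:split} gives $\Path(X)\le G+1+(2G-1)^2\le4G^2$. Tightness is shown in Appendix~\ref{app:sweeps}.
\end{proof}

\section{From Sequences to Supports: Covering Type Sets by Horns}\label{sec:horn}

This section proves Theorem~\ref{thm:horn}. Again one direction is short.

\begin{lemma}\label{lem:horneasy}
Every finite $2$-lacunary sequence $X$ in $S$ has $\Path(X)\le\Horn(S)$.
\end{lemma}

\begin{proof}
Fix a cover of $S$ by horns, and partition $X$ by assigning each point to a horn that contains it. The points of $X$ lie in distinct shells. If two consecutive points assigned to horn $a$ lie in shells $j<j'$, their distance is at most
\[
\varepsilon_j+\sum_{l=j}^{j'-1}d(\gamma^a_l,\gamma^a_{l+1})+\varepsilon_{j'}.
\]
Over all such pairs, each step of each axis is charged at most once and each width at most twice.
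\end{proof}

For the other direction, assume that $R:=\Ratio(S)$ is finite, and put $K=4R$. A \emph{transversal} is a finite sequence in $S$ whose points lie in distinct shells, listed in increasing order of norm. Its points in even shells form a $2$-lacunary sequence, and so do its points in odd shells. By Observation~\ref{obs:basic}(c) and Proposition~\ref{prop:lower},
\begin{equation}\label{eq:K}
\MG(X)\le2\,\MG_2(S)\le K\qquad\text{for every transversal }X.
\end{equation}
Proposition~\ref{prop:split} now covers each transversal by a few short paths. However, the paths depend on the transversal, and we need one family that stays close to all of $S$. An online algorithm supplies it.

\subsection{Horns from Online Algorithms}

In the \emph{$m$-server problem} on $(\Delta,d)$, there are $m$ servers at given starting points, and requests in $\Delta$ arrive one at a time. After each request, the servers must be moved so that one of them is at the requested point. The cost is the total distance moved. An online algorithm moves without seeing future requests.

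\begin{lemma}\label{lem:online}
Suppose that a deterministic online $m$-server algorithm, with fixed starting points, pays at most $C$ on the directions of every transversal. Then $\Horn(S)\le m+5C$. The same holds if it pays at most $C$ on every transversal presented in reverse order.
\end{lemma}

\begin{proof}
Fix $n$, and visit the shells $j=-n,\dots,n$ in the order for which the guarantee holds. On reaching shell $j$, let $\gamma_j^1,\dots,\gamma_j^m$ be the current server positions. Let $\varepsilon_j\in[0,1]$ be the supremum of $\min_a d(v,\gamma^a_j)$ over $v\in S$ in shell $j$, or $0$ if there is no such $v$. If $\varepsilon_j>0$, request the direction of such a $v$ with $\min_a d(v,\gamma^a_j)\ge\varepsilon_j/2$.

The requests come from a transversal, so the algorithm pays at most $C$. At shell $j$ it pays at least $\varepsilon_j/2$. Hence
\[
\sum_{a=1}^m\sum_{j=-n}^{n-1}d(\gamma^a_j,\gamma^a_{j+1})\le C,\qquad\sum_{j=-n}^n\varepsilon_j\le2C.
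\]

These axes and widths depend on $n$. By compactness of $\Delta^m\times[0,1]$ and a diagonal argument, there is a sequence of values of $n$ along which all $\gamma^a_j$ and $\varepsilon_j$ converge. For each fixed $v\in S$, the covering inequality passes to the limit. So do the two bounds above for every finite partial sum, and hence for the sums over $\mathbb{Z}$. The limit is a cover of cost at most $m+C+4C$.
\end{proof}

We apply this to the work function algorithm, through the following result of Emek, Fraigniaud, Korman and Ros\'en, which builds on Koutsoupias and Papadimitriou~\cite{KP95}.

\begin{theorem}[{\cite[Corollary~3.6]{EFKR10}}]\label{thm:wfa}
In every metric space, and from every configuration of $m$ distinct starting points, the deterministic online work function algorithm pays at most $4m-2$ times the optimal offline cost on every finite request sequence, with no additive term.
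\end{theorem}

\begin{proposition}\label{prop:cubic}
$\Horn(S)\le(19R)^3$.
\end{proposition}

\begin{proof}
Take $m=\lceil K\rceil\le5R$ servers at any distinct points of $\Delta$. By~\eqref{eq:K} and Proposition~\ref{prop:split}, a transversal splits into at most $m$ subsequences of total length at most $(2K-1)^2$. Assign one server to each. Since $d\le1$, the offline cost is at most $m+(2K-1)^2\le4K^2=64R^2$. By Theorem~\ref{thm:wfa}, we may apply Lemma~\ref{lem:online} with $C=4m\cdot64R^2\le1280R^3$. This gives $\Horn(S)\le5R+6400R^3\le(19R)^3$.
\end{proof}

\subsection{The Optimal Exponent for Two Items}

For $k=2$ we save a factor of $R$ by turning the run of an online algorithm directly into lotteries. We use Double Coverage~\cite{CKPV91} on $\Delta=[0,1]$, with servers $z_1\le\dots\le z_m$ and arbitrary fixed starting points. It serves a request $\theta$ as follows.
\begin{itemize}
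\item If $\theta<z_1$, server $1$ moves to $\theta$. If $\theta>z_m$, server $m$ moves to $\theta$. These are \emph{outer} moves.
\item If $z_a<\theta<z_{a+1}$, both of these servers move toward $\theta$ by $\min\{\theta-z_a,z_{a+1}-\theta\}$. This is an \emph{inner} move.
\item If a server is already at $\theta$, nothing moves.
\end{itemize}
Run it on a reversed transversal $\theta_1,\theta_2,\dots$. Let $U_n$ and $V_n$ be the total costs of the outer and inner moves made for the first $n$ requests.

\begin{claim}\label{claim:dc}
If $U_n\le m+1$, then $U_n+V_n\le4mK$.
\end{claim}

\begin{proof}
For $0\le i\le n$, let $h_i(\theta)=\sum_a|\theta-z_a|-U_i$, using the server positions after $i$ requests. Each $h_i$ is convex and $m$-Lipschitz, and takes values in $[-m-1,m]$ on $[0,1]$. Let $c_i$ be the cost of request $i$. We check that
\begin{equation}\label{eq:dc}
h_i\le h_{i-1}\quad\text{everywhere,}\qquad h_{i-1}(\theta_i)-h_i(\theta_i)\ge c_i.
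\end{equation}
An outer move of cost $c_i$ raises $\sum_a|\theta-z_a|$ by at most $c_i$ at any point, lowers it by $c_i$ at $\theta_i$, and raises $U$ by $c_i$. An inner move preserves $z_a+z_{a+1}$ and shrinks $z_{a+1}-z_a$. So it does not raise
\[
|\theta-z_a|+|\theta-z_{a+1}|=\max\{z_{a+1}-z_a,\ |2\theta-z_a-z_{a+1}|\}
\]
at any point, and it lowers this quantity by $c_i$ at $\theta_i$. This proves~\eqref{eq:dc}.

Let $f_i$ be a supporting line of $h_{i-1}$ at $\theta_i$, with slope in $[-m,m]$. On $[0,1]$ it takes values in $[-2m-1,m]$, so $(f_i+2m+1)/(3m+1)$ is a lottery. Attach this lottery to $\theta_i$ in the sequence $\theta_n,\dots,\theta_1$, which lists the directions of a transversal.

The lotteries that precede it come from the lines $f_l$ with $l>i$ and, for the zero lottery, from the constant $-2m-1$. All of these lie below $h_i$ on $[0,1]$. By~\eqref{eq:dc}, the gap at $\theta_i$ is at least $c_i/(3m+1)$. Now~\eqref{eq:K} gives $\sum_{i\le n}c_i\le(3m+1)K\le4mK$.
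\end{proof}

\begin{proposition}\label{prop:square}
If $k=2$, then $\Horn(S)\le(45R)^2$.
\end{proposition}

\begin{proof}
Take $m=\lceil6K\rceil\le25R$. We show that $U_n$ never exceeds $m$. Otherwise, at the first $n$ for which it does, $m<U_n\le m+1$.

The potential $\sum_{a<b}(z_b-z_a)$ always lies in $[0,m^2/4]$. An outer move raises it by $m-1$ times the cost of the move, and an inner move lowers it by exactly the cost of the move. Hence $(m-1)U_n-V_n\le m^2/4$, and
\[
U_n+V_n\ \ge\ mU_n-\frac{m^2}4\ >\ \frac{3m^2}4\ >\ 4mK.
\]
This contradicts Claim~\ref{claim:dc}.

So Claim~\ref{claim:dc} applies to the entire run, and Lemma~\ref{lem:online} applies with $C=4mK\le400R^2$. We obtain $\Horn(S)\le25R+2000R^2\le(45R)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horn}]
Lemmas~\ref{lem:easy} and~\ref{lem:horneasy} give $\MG_2(S)\le\Horn(S)$, and Proposition~\ref{prop:upper} then gives the upper bound. Propositions~\ref{prop:cubic} and~\ref{prop:square} give the lower bounds. Applied to $S_{\ge1}$, these bounds show that $\Ratio(S_{\ge1})$ is finite exactly when $\Horn(S_{\ge1})$ is finite (both are finite if $S_{\ge1}$ is empty). The first assertion now follows from Lemma~\ref{lem:infinite}. Tightness for $k=2$ is shown in Appendix~\ref{app:sweeps}.
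\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a single additive buyer, we have determined which sets of valuations carry an infinite separation. The MenuGap of lacunary sequences captures the worst revenue ratio on a set up to a constant factor (Theorem~\ref{thm:main} with any fixed $\lambda>1$). MenuGap is finite exactly for finite unions of sequences of finite length (Theorem~\ref{thm:path}). As a result, a set carries no infinite separation exactly when its points of norm at least one have a horn cover of finite cost (Theorem~\ref{thm:horn}).

Three questions remain. For $k\ge3$, we do not know whether the exponent $1/3$ in Theorem~\ref{thm:horn} can be raised to $1/2$. The constants in Theorem~\ref{thm:main} are optimal when $k$ is unrestricted, but for $\lambda>1$ better ones may hold for each fixed $k$. Finally, our characterization concerns supports, and we do not have an equally explicit test for whether one given prior has infinite optimal revenue.

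\newpage
\appendix

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
(a) Let $q_i'$ be a member of $\{q_0,\dots,q_i\}$ with the largest inner product with $x_i$. For $j<i$ we have $q'_j\in\{q_0,\dots,q_{i-1}\}$. So
\[
\gap_i^{X,Q'}\ge\max_{j\le i}q_j\cdot x_i-\max_{j<i}q_j\cdot x_i=\max\{0,\gap_i^{X,Q}\}.
\]

(b) Extend lotteries for $Y$ to all of $X$ by giving the other points the zero lottery. The gaps at the points of $Y$ do not change, and (a) makes the remaining gaps nonnegative. This proves monotonicity. The lower bound follows because a single point has MenuGap $1$.

(c) Restricting $X$ and $Q$ to $Y_a$ removes terms from each minimum, so no gap decreases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:connected}]
By Theorem~\ref{thm:horn}, it suffices to show that $\Horn(S_{\ge1})$ is finite exactly when the series converges.

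Suppose that it converges. For $j\ge0$, let $\gamma_j$ be the direction of a point of $S$ of norm $2^j$, and let $\varepsilon_j=\diam(C_j)$. For $j<0$, let $\gamma_j=\gamma_0$ and $\varepsilon_j=0$. Since $\gamma_j,\gamma_{j+1}\in C_j$ for $j\ge0$, this single horn covers $S_{\ge1}$ at cost at most $1+3\sum_{j\ge0}\diam(C_j)$.

Conversely, take a cover of $S_{\ge1}$ by $m$ horns with finite cost. For $j\ge0$, the set $C_j$ lies in the union of the $m$ closed balls with centers $\gamma^a_j$ and radius
\[
\eta_j=\varepsilon_j+\varepsilon_{j+1}+\sum_a d(\gamma^a_j,\gamma^a_{j+1}).
\]
Fix $x\in C_j$. By connectedness, the image of $C_j$ under $d(x,\cdot)$ is an interval containing $0$. It is covered by $m$ intervals of length $2\eta_j$. Hence $\diam(C_j)\le2m\eta_j$, which is summable.
\end{proof}

\section{Tight Examples}\label{app:tight}

\subsection{The Constants in Theorem~\ref{thm:main}}\label{app:constants}

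For $r>1$, let $t_i=r^{i-1}$ and $S=\{t_ie_i:i\in[k]\}$, where $e_i$ is the $i$-th unit vector. Put $t_0=0$. Every $\D$ on $S$ satisfies
\[
\Rev(\D)\le\E\norm v=\sum_{i=1}^k(t_i-t_{i-1})\Pr[\norm v\ge t_i]\le\BRev(\D)\sum_{i=1}^k\frac{t_i-t_{i-1}}{t_i}.
\]
The first inequality is an equality, since the seller can offer item $i$ just below price $t_i$. The second is an equality when $\Pr[\norm v\ge t_i]=1/t_i$ for all $i$. Thus
\[
\Ratio(S)=1+(k-1)(1-1/r).
\]

If $r\ge\lambda$, then $\MG_\lambda(S)=k$: each point contributes at most $1$, and $q_i=e_i$ attains this. Letting $r\downarrow\lambda$ and $k\to\infty$ shows that the constant $1-1/\lambda$ is optimal. Letting $r\to\infty$ shows that the upper constant is optimal for $\lambda=1$.

If $\lambda>1$, take $r=\lambda^{1/k}$. A $\lambda$-lacunary sequence in $S$ then has at most one point, so $\MG_\lambda(S)=1$. Meanwhile $\Ratio(S)\to1+\ln\lambda$ as $k\to\infty$.

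\subsection{The Exponents in Theorems~\ref{thm:path} and~\ref{thm:horn}}\label{app:sweeps}

Let $k=2$. As in the layered constructions of~\cite{HN19,PSW22}, we sweep repeatedly across the directions. Let $X_{n,T}$ consist of $T$ consecutive copies of the sweep $0,\frac1n,\frac2n,\dots,1$.

\begin{claim}\label{claim:sweeps}
\emph{(a)} If $T\ge n$, then $\Path(X_{n,T})=n+1$.
\emph{(b)} $\MG(X_{n,n^2})\ge(n+1)/3$.
\emph{(c)} If $n=b^2$ for an integer $b\ge1$, then $\MG(X_{n,n})\le3b+1$.
\end{claim}

\begin{proof}
(a) One constant subsequence per direction costs $n+1$. Suppose that $m\le n+1$ subsequences are used. Each sweep then contains at least $n+1-m$ pairs of points that are consecutive in a subsequence, and each pair is at distance at least $1/n$. The cost is at least $m+T(n+1-m)/n\ge n+1$.

(b) Give the point $i/n$ of sweep $t\in[n^2]$ the lottery
\[
f_{t,i}(\theta)=\tfrac13\bigl(1+t/n^2+\theta^2-(\theta-i/n)^2\bigr).
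\]
This function is affine and maps $[0,1]$ into $[0,1]$. We have $f_{t,i}(i/n)\ge1/3$, and for every earlier pair $(t',i')$,
\[
f_{t,i}(i/n)-f_{t',i'}(i/n)=\frac{(t-t')+(i-i')^2}{3n^2}\ge\frac1{3n^2}.
\]
Summing over all $n^2(n+1)$ points gives the bound.

(c) By Observation~\ref{obs:basic}(a), we may fix lotteries with nonnegative gaps. View a lottery $q$ as the affine function $i\mapsto q\cdot(1-i/n,\,i/n)$ on $\mathbb{Z}$. Let $h_t$ be the pointwise maximum of the zero function and all lotteries of the first $t$ sweeps. It is $(1/n)$-Lipschitz and takes values in $[0,1]$ on $\{0,\dots,n\}$.

Let $f_0,\dots,f_n$ be the lotteries of sweep $t$, with slopes $\sigma_0,\dots,\sigma_n$, and let $A_t$ be the sum of their gaps. Comparing $f_0$ with the earlier sweeps, and each other lottery with its predecessor,
\[
A_t\le f_0(0)-h_{t-1}(0)+\sum_{i=1}^n\bigl(f_i(i)-f_{i-1}(i)\bigr)=f_n(n)-h_{t-1}(0)-\sum_{i=0}^{n-1}\sigma_i.
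\]
The gaps are nonnegative, so $f_i(i)\ge h_{t-1}(i)$. Also $f_i\le h_t$. Hence
\[
-b\sigma_i=f_i(i-b)-f_i(i)\le\bigl(h_t(i-b)-h_t(i)\bigr)+\bigl(h_t(i)-h_{t-1}(i)\bigr).
\]
By the Lipschitz bound,
\[
\sum_{i=0}^{n-1}\bigl(h_t(i-b)-h_t(i)\bigr)=\sum_{i=1}^b\bigl(h_t(-i)-h_t(n-i)\bigr)\le b\Bigl(h_t(0)-h_t(n)+\frac{2b}n\Bigr).
\]
Combining the last three displays with $f_n(n)\le h_t(n)$ gives
\[
A_t\le h_t(0)-h_{t-1}(0)+\frac1b\sum_{i=0}^{n-1}\bigl(h_t(i)-h_{t-1}(i)\bigr)+\frac{2b}n.
\]
Summing over $t=1,\dots,n$ yields $\sum_tA_t\le1+n/b+2b=3b+1$.
\end{proof}

Parts (a) and (b) show that the upper bound of Theorem~\ref{thm:path} is tight up to a constant. Parts (a) and (c) show the same for the lower bound.

For Theorem~\ref{thm:horn}, let $X$ be the sequence from part (b) or part (c). Rescale its $l$-th point to have norm $2^l$, and let $S$ be the set of rescaled points. The $2$-lacunary sequences in $S$ are exactly the subsequences of the rescaled $X$, so $\MG_2(S)=\MG(X)$. By Theorem~\ref{thm:main}, $\Ratio(S)$ is within a factor of $2$ of $\MG(X)$. Moreover $\Horn(S)=n+1$: Lemma~\ref{lem:horneasy} gives one inequality, and $n+1$ horns with constant axes and width zero give the other. Thus $\Ratio(S)=\Omega(\Horn(S))$ for the first family, and $\Ratio(S)=O(\Horn(S)^{1/2})$ for the second.

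\end{document}
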